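# On the Optimal Rate of Policy Evaluation With Aggregate Time-Series Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels in which an aggregate instrument is correlated with unobserved aggregate confounders. With $n$ units and $T$ periods, Arkhangelsky and Korovkin estimate the treatment effect with error of order $T^{-1/2}$, using unit weights learned on part of the sample. We show that, under their assumptions, fitting the weights on the whole panel reduces the error to $1/T+\log n/n$, and that no estimator converges faster. The result extends to weak confounders, a growing number of confounders, and general linear dynamics. We derive the asymptotic distribution, construct confidence intervals of optimal order, and find the sharp condition for centered normality at the original rate.

## 1 Introduction

Many empirical studies learn about a local policy from the unequal responses of regions to one national shock. Nakamura and Steinsson (2014), for instance, measure fiscal multipliers by comparing states with different exposure to military spending. A national shock supplies one draw per period, so one expects an error of order $T^{-1/2}$ however many regions there are. This paper shows that the assumptions used to remove confounding in such designs permit a much smaller error.

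We work in the model of Arkhangelsky and Korovkin (2019), henceforth AK. The outcome $Y_{it}$ and the treatment $W_{it}$ satisfy

$$
Y_{it}=\alpha^{(y)}_{it}+\tau W_{it}+\theta_i^{(y)\top}H_t,\qquad
W_{it}=\alpha^{(w)}_{it}+(\eta_0+\eta D_i)Z_t+\theta_i^{(w)\top}H_t. \tag{1.1}
$$

The instrument $Z_t$ and the exposure $D_i$ are observed, and the confounder $H_t\in\mathbb R^p$ is not. Only $(Z_t,H_t)$ is random. AK learn weights on the early periods and use them to aggregate the later ones. Their main result, Theorem 2, establishes $\sqrt T$-asymptotic normality with one strong confounder and $T\lesssim n$. They mention the option of using all periods for both steps but do not analyze it.

Our first contribution is to show that, under the assumptions of that theorem, a full-sample estimator satisfies

$$
\hat\tau-\tau=O_p(\rho^2),\qquad \rho^2:=\frac1T+\frac{\log n}{n}. \tag{1.2}
$$

Up to a logarithm, this is the square of their rate. It follows from a finite-sample bound that also covers weak and numerous confounders, and the VAR-type dynamics to which AK expected their results to extend.

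Our second contribution is a matching lower bound. No estimator improves on (1.2) under AK's assumptions, and none has a centered normal expansion at that rate. Confidence intervals whose length exceeds $\rho^2$ by an arbitrarily slowly diverging factor exist, and intervals of length $O_p(\rho^2)$ do not. We also obtain AK's own conclusion under a weaker condition, and show that this condition is necessary.

Our upper bound builds on the comparison of empirical and deterministic weights in Arkhangelsky et al. (2021), Hirshberg (2021), and especially AK's Appendix B.2. From the latter we take the comparison of first-order conditions and the observation that heterogeneous loadings make the confounder imbalance second order. We apply the comparison to weights and slopes jointly, and prove a curvature bound that needs no rank restriction on the baselines. Imbens and Viviano (2023) derive a product formula for the bias of synthetic difference in differences under random confounding. Gulek and Vives-i-Bastida (2024) combine synthetic controls with instruments when a pre-treatment period is available. Neither paper determines the attainable rate in (1.1).

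Our treatment of inference is related to the bias-aware intervals of Armstrong, Kolesár and Kwon (2020) and Armstrong, Weidner and Zeleneev (2022), and to the limits on adaptation in Zhu (2019). In those papers the randomness comes from idiosyncratic errors. Our lower bound adapts the classical failure of identification in Gaussian errors-in-variables models (Reiersøl, 1950).

Section 2 defines the estimator, Section 3 states the main results, Section 4 gives two extensions, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $P_m=I_m-\mathbf 1\mathbf 1^\top/m$. The relation $x_n\lesssim y_n$ means $x_n=O(y_n)$. In all limits $T\to\infty$.

## 2 Estimation

### 2.1 Original Estimator

For an $n\times T$ matrix $M$, put $\tilde M=P_nMP_T/\sqrt{nT}$. Define

$$
X=[\tilde Y,\tilde W]\in\mathbb R^{n\times 2T},\qquad d=\frac{P_nD}{\sqrt n},\qquad z=I_2\otimes\frac{P_TZ}{\sqrt T}\in\mathbb R^{2T\times2}.
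$$

For a deterministic penalty $\lambda\in[T^{-1/2},1]$, consider

$$
\mathcal L(w,b)=\|X^\top w-zb\|^2+\lambda^2\|w\|^2,\qquad d^\top w=1,\quad b\in\mathbb R^2. \tag{2.1}
$$

The minimizing weights automatically sum to zero. AK minimize this criterion on the first $T_0$ periods, with $\lambda^2$ of order $\log T_0/T_0$. They aggregate the remaining periods with the fitted weights and run a time-series IV regression. We call the result $\hat\tau_{sp}$. Their weights are $\sqrt n\,w$ in our notation. They also divide $Y$ and $W$ by estimated scale factors, whereas we keep the units of measurement fixed.

### 2.2 New Estimator

We minimize (2.1) on all periods and keep the slopes:

$$
(\hat w,\hat\beta)=\arg\min\mathcal L(w,b),\qquad \hat\tau=\hat\beta_1/\hat\beta_2,\qquad \hat\mu=\mathcal L(\hat w,\hat\beta).
$$

The default penalty is $\lambda^2=1/T$.

### 2.3 Discussion

Weights fitted on early periods cannot balance variation that appears later. To see the cost, take orthonormal vectors $u_0,u_1,u_y,u_w$ orthogonal to $\mathbf 1$. Set $d=u_0+u_1$, $\theta^{(j)}=\sqrt n\,u_j$ for $j\in\{y,w\}$, and $\alpha^{(w)}_{it}=1$. Let $\alpha^{(y)}_{\cdot t}$ equal $\mathbf 1$ up to $T_0$ and $(-1)^t\sqrt n\,u_1$ afterwards.

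AK's weights are then $d/2$, which has zero training error and minimal norm. Their estimation error is $1/(2\eta)$ times the slope of $(-1)^t$ on $Z_t$. With i.i.d. shocks it has exact order $T^{-1/2}$. The weights $u_0$, however, balance every period, and Theorem 2 below gives $\hat\tau-\tau=O_p(1/T)$ in this design.

The danger in using the whole panel is that the baselines may span enough time series to reproduce $Z$ itself. Lemma A.1 shows that a penalty of $1/T$ already prevents this.

## 3 Theoretical Analysis

### 3.1 Causal Model

Collect the reduced-form baselines and loadings in

$$
A=[\tilde\alpha^{(y)}+\tau\tilde\alpha^{(w)},\ \tilde\alpha^{(w)}],\qquad
\Theta_0=P_n[\theta^{(y)}+\tau\theta^{(w)},\ \theta^{(w)}]/\sqrt n .
$$

Let $k=\operatorname{rank}\Theta_0$. Let the columns of $R\in\mathbb R^{2p\times k}$ be an orthonormal basis of the row space of $\Theta_0$, with $R=I$ if $k=2p$. Put

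$$
\Theta=\Theta_0R,\qquad h=(I_2\otimes P_TH/\sqrt T)R,\qquad F=[z,h],\qquad \beta=(\tau\eta,\eta)^\top .
$$

Then (1.1) gives

$$
X^\top w=z\beta+A^\top w+h\Theta^\top w\qquad\text{whenever }d^\top w=1. \tag{3.1}
$$

All parameters may vary with the sample size, subject to bounds in terms of a constant $K$.

**Assumption 1 (Potential outcomes).** Model (1.1) holds with $d\neq0$, $|\tau|\le K$, $|\eta|\ge1/K$, $\|A\|_F\le K$ and $\|\Theta\|_F\le K$.

**Assumption 2 (Aggregate shocks).** The vector $S_t=(Z_t,H_t^\top)^\top$ has constant mean. Its stacked deviations from the mean equal $\Lambda\nu$, where $\|\Lambda\|_{op}\le K$ and $\nu$ has independent entries with mean zero, variance one and sub-Gaussian norm at most $K$. The error of the best linear predictor of $S_t$ from $S_1,\dots,S_{t-1}$ has covariance at least $I/K$.

Assumption 2 allows time-varying feedback between the instrument and the confounders in both directions.

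### 3.2 Heterogeneity

Let $G=AA^\top+\lambda^2I$ and $\|w\|_G^2=w^\top Gw$. Two numbers $\epsilon,\kappa\in[\lambda,1]$ describe the cross-section.

**Assumption 3 (Balance).** Some $w$ with $d^\top w=1$ satisfies $\|w\|_G^2+\|\Theta^\top w\|^2\le K^2\epsilon^2$.

**Assumption 4 (Separation).** For every $\psi\in\mathbb R^k$, some $v$ satisfies $d^\top v=0$, $\Theta^\top v=\psi$ and $\|v\|_G\le K\kappa\|\psi\|$.

Thus $\epsilon$ measures how cleanly an average of units can isolate the instrument, and $\kappa$ does the same for the confounders. Weak confounders correspond to a larger $\kappa$, since multiplying the loadings by $\vartheta<1$ divides $\kappa$ by $\vartheta$. The loadings in the two equations may be collinear.

For comparison, we restate the hypotheses of AK's Theorem 2. Consider weights with $\mathbf 1^\top w=0$ and $\|w\|\lesssim1$. They *balance a baseline up to $T_a$* if the sample variance of $w^\top\alpha^{(j)}_{\cdot t}/\sqrt n$ over $t\le T_a$ is $O(\log n/n)$. They *balance a loading* if $(w^\top\theta^{(j)})^2/n=O(\log n/n)$.

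- **AK1** (their 3.1 and 3.3). Model (1.1) holds with $p=1$, and $\tau$ and $1/\eta$ are bounded.
- **AK2** (their 3.2). The means are constant, $Z-\mathbb EZ=\Lambda^{(z)}\nu^{(z)}$, and $H-\mathbb EH=\Lambda^{(h)}\big(\rho_{ag}\nu^{(z)}+(1-\rho_{ag}^2)^{1/2}\nu^{(h)}\big)$, with $|\rho_{ag}|$ bounded away from one. The innovations are independent, standardized and uniformly sub-Gaussian. Both filters are causal, with diagonal entries of order one and entries $O(l^{-2})$ at lag $l$.
- **AK3** (their 3.5). The ratio $T/n$ has a finite limit. The cross-sectional variances of $D,\theta^{(y)},\theta^{(w)}$ have positive finite limits, and the correlations of $D$ with the loadings converge. The averages $n^{-1}\sum_i(\alpha^{(j)}_{it})^2$ converge and lie between two positive constants.
- **AK4** (their 3.4). For every $T_a>1$, some weights with $d^\top w=1$ balance both loadings, and both baselines up to $T_a$.
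- **AK5** (their 3.6). For every $T_a>1$ and $j\in\{y,w\}$, some weights with $w^\top\theta^{(j)}=\|P_n\theta^{(j)}\|$ balance the other loading, and both baselines up to $T_a$.

AK divide each imbalance by a residual variance of order one, which we omit. The printed form of their Assumption 3.6 has an extra factor $1/T_a$ and mismatched indices. AK5 is the form used in their proof.

**Proposition 1.** *Let $\lambda\to0$. Under AK1–AK4, Assumptions 1–3 hold for large $n$ with $\epsilon^2=\lambda^2+\log n/n$. If AK5 also holds, so does Assumption 4 with $\kappa=\epsilon$. The restriction on $T/n$ is not needed.*

We use AK4 and AK5 at $T_a=T$, whereas AK's proof uses them at $T_a=T_0$. They are assumed for every horizon, and AK's Propositions 1 and 2 verify them for a general horizon in their leading example.

### 3.3 Statistical Properties

Let $w^*$ minimize $\|w\|_G^2+\|\Theta^\top w\|^2$ subject to $d^\top w=1$, and let $\mu^*$ be the minimum. These weights are deterministic. Denote their imbalances by

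$$
a=A^\top w^*,\qquad g=\Theta^\top w^*,\qquad \bar g=(0,0,g^\top)^\top .
$$

Our first result requires neither balance nor separation.

**Theorem 1 (Oracle bound).** *Under Assumptions 1 and 2, there are $c_0,C>0$ depending only on $K$ with the following property. If $x\ge1$ and $k+x\le c_0T$, then with probability at least $1-6e^{-x}$,*

$$
\|\hat\beta-\beta\|+\|\Theta^\top\hat w\|+\|\hat w-w^*\|_G\le C\Big(\|g\|+\|a\|\sqrt{\tfrac{k+x}{T}}\Big). \tag{3.2}
$$

To describe the distribution of the error, define

$$
Q=(I+A^\top A/\lambda^2)^{-1},\qquad \Gamma=\mathbb E[F^\top QF],\qquad \ell=\eta^{-1}\Gamma^{-1}(1,-\tau,0,\dots,0)^\top .
$$

**Theorem 2 (Asymptotic behavior).** *Suppose Assumptions 1–3 hold.*

*(a) If $\epsilon\to0$ and $k=o(T)$, then $\hat\tau-\tau=O_p(\epsilon)$.*

*(b) If Assumption 4 holds and $\kappa\to0$, then $\hat\tau-\tau=O_p(\epsilon\kappa)$. More precisely,*

$$
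\hat\tau-\tau=-\ell^\top\bar g+a^\top F\ell+O_p(\epsilon\kappa^2). \tag{3.3}
$$

*The first term is deterministic and $O(\epsilon\kappa)$. The second equals $\gamma^\top\nu$ for a deterministic $\gamma$ with $\|\gamma\|\lesssim\epsilon/\sqrt T$. If $\|\gamma\|_\infty/\|\gamma\|\to0$, then $\gamma^\top\nu/\|\gamma\|\Rightarrow\mathcal N(0,1)$.*

With the default penalty, Proposition 1 gives $\epsilon=\kappa=\rho$. Hence the error is $O_p(\rho^2)$ under AK1–AK5, which is (1.2), and $O_p(\rho)$ under AK1–AK4. The estimator uses none of $\epsilon$, $\kappa$ and $p$. The next theorem shows that these rates are sharp and that a bias term cannot be avoided.

**Theorem 3 (Optimality).** *Fix sequences $n\ge4$, $T$, $\lambda$, $\epsilon$, $\kappa$. Let $\mathcal C$ be the class of sequences of designs satisfying Assumptions 1–4 for some $K$, and let $r=\epsilon\kappa$. Alternatively, when $T/n$ has a finite limit, let $\mathcal C$ be the class satisfying AK1–AK5, and let $r=\rho^2$. In both cases:*

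*(a) For every estimator $\tilde\tau$ and every $M>0$, some sequence in $\mathcal C$ has $\limsup\mathbb P(|\tilde\tau-\tau|\ge Mr)\ge1/2$.*

*(b) If an interval has asymptotic coverage at least $1-\alpha>1/2$ along every sequence in $\mathcal C$, then along some sequence in $\mathcal C$ its length is not $O_p(r)$.*

*(c) No estimator satisfies $\tilde\tau-\tau=\sigma_n\xi_n+o_p(r)$ along every sequence in $\mathcal C$, with $\xi_n\Rightarrow\mathcal N(0,1)$ and a deterministic $\sigma_n=O(r)$ that may depend on the sequence.*

*Part (a) also holds for the class AK1–AK4 with $r=\rho$.*

We can match part (b) without a model for $Z_t$ or a lower bound on the variance. AK's inference result needs both.

**Theorem 4 (Inference).** *Under the conditions of Theorem 2(b), for any $m_n\to\infty$, the interval*

$$
\hat\tau\pm m_n\kappa\sqrt{\hat\mu}\,/\,|\hat\beta_2|
$$

*covers $\tau$ with probability tending to one and has length $O_p(m_n\epsilon\kappa)$.*

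Under AK1–AK5 the value $\kappa=\rho$ is known, so the interval is feasible. The factor $m_n$ pays for the unknown constants in the assumptions.

## 4 Extensions

### 4.1 Sample Splitting

Theorem 1 also strengthens AK's conclusion for the split-sample estimator. Use the subscript $0$ for objects built from the first $T_0$ periods and the subscript $1$ for those built from the other $T_1$. Let $\sigma_z^2$ be the expected sample variance of $Z$ in the second block.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $T_0/T$ has a limit in $(0,1)$. Suppose Assumptions 3 and 4 hold on the first block, with $\epsilon=\lambda\ge T_0^{-1/2}$ and $\sqrt T\epsilon\kappa\to0$. Then $\|\hat w_0-w_0^*\|=o_p(1)$ and*

$$
\sqrt{T_1}(\hat\tau_{sp}-\tau)=\frac{\sqrt{T_1}}{\eta\sigma_z^2}(1,-\tau)\,z_1^\top A_1^\top w_0^*+o_p(1).
$$

*The leading term is a centered linear form in $\nu$ with bounded variance. If instead $\liminf\sqrt T\epsilon\kappa>0$, no estimator has an expansion of this kind on the whole class.*

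The standardized leading term is asymptotically normal when no coefficient dominates, as in Theorem 2. In AK's setting, take $\lambda^2=1/T_0+\log n/n$. The condition then reads $T=o(n^2/\log^2n)$, in place of their $T\lesssim n$.

### 4.2 Finite-Sample Inference

A researcher who specifies the constant in Assumption 4 can dispense with $m_n$. For Gaussian shocks with a common filter, an explicit set in the spirit of Anderson and Rubin (1949) is available. Let $\mu(b)$ be the minimum of (2.1) over $w$, and let $e(b)=X^\top w-zb$ be the residual at the minimizer.

**Proposition 2.** *Suppose Assumptions 1–4 hold with $k=2p$. Suppose $Z_t=\varrho^\top H_t+Z_t^\circ$ for a Gaussian process $Z^\circ$ independent of $H$. Let $\bar\kappa\ge K\kappa\|\varrho\|$ and $\bar\sigma^2\ge\|\operatorname{Var}(Z)\|_{op}$. Then, for every $n$ and $T$, the set*

$$
\Big\{\frac{b_1}{b_2}:\ \|z^\top e(b)\|\le\Big(\bar\kappa+\bar\sigma\sqrt{\tfrac{2\log(1/\alpha)}{T}}\Big)\sqrt{\mu(b)},\ b_2\ne0\Big\}
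$$

*contains $\tau$ with probability at least $1-\alpha$. If $\bar\kappa\lesssim\kappa\to0$ and $\bar\sigma\lesssim1$, its diameter is $O_p(\epsilon\kappa)$.*

## 5 Conclusion

The optimal error with an aggregate instrument is the product of two quantities: how well averages of units isolate the instrument, and how well they isolate the confounders. Under AK's assumptions this product is $1/T+\log n/n$, and one quadratic program on the full panel attains it. Inference at this precision must allow for bias. Our results are theoretical, and we have not examined performance at the sample sizes of current applications.

## Appendix: Proofs

Part I proves the upper bounds, Part II the lower bounds, and Part III the extensions.

### A.1 Part I

#### Technical Lemma

We use two standard facts from Vershynin (2018). First, for deterministic $B$ and $\gamma$ and any $u\ge1$, each of the bounds

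$$
|\nu^\top B\nu-\operatorname{tr}B|\le C(\sqrt u\|B\|_F+u\|B\|_{op}),\qquad |\gamma^\top\nu|\le C\sqrt u\|\gamma\| \tag{A.1}
$$

holds with probability at least $1-2e^{-u}$, where $C$ depends only on $K$ (Theorems 6.2.1 and 2.6.3). Second, the unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. The operator norm of a matrix is at most twice the maximum absolute value of its bilinear form over such nets, or of its quadratic form if it is symmetric (Sections 4.2 and 4.4).

**Lemma A.1.** *Under Assumptions 1 and 2, there are $q,c_0,C>0$ depending only on $K$ such that the following hold for $x\ge1$ and $k+x\le c_0T$, with $\omega=\sqrt{(k+x)/T}$.*

*(i) $\Gamma\succeq2qI$.*

*(ii) For deterministic $0\preceq M\preceq I$, we have $\|F^\top MF-\mathbb EF^\top MF\|_{op}\le C\omega$ with probability at least $1-2e^{-x}$.*

*(iii) For deterministic $M$ with at most $k+1$ columns, we have $\|F^\top M\|_{op}\le C\omega\|M\|_{op}$ with probability at least $1-2e^{-x}$.*

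*Proof.* Let $\mathbf P=I_2\otimes P_T$, and let $S$ be the $T\times(p+1)$ matrix of centered shocks. Fix a unit vector $c\in\mathbb R^{k+2}$. Since $R$ is an isometry, there are $c_1,c_2$ with $\|c_1\|^2+\|c_2\|^2=1$ such that

$$
Fc=T^{-1/2}\,\mathbf P\begin{pmatrix}Sc_1\\ Sc_2\end{pmatrix}=:T^{-1/2}\,\mathbf PL\nu .
$$

Here $\|L\|_{op}\le K$, because $\|Sc_1\|^2+\|Sc_2\|^2\le\|S\|_F^2=\|\Lambda\nu\|^2$. Put $\Sigma=LL^\top$.

(i) One of the $c_j$ has squared norm at least $1/2$. The corresponding $T\times T$ principal block of $\Sigma$ is the covariance matrix of $(c_j^\top S_t)_{t\le T}$. Its determinant is the product of the one-step prediction variances, each of which is at least $1/(2K)$.

Let the diagonal matrix $\Omega$ hold the $T$ largest eigenvalues of $\Sigma$, and let $U$ hold their orthonormal eigenvectors. By interlacing, $(\det\Omega)^{1/T}\ge1/(2K)$. We also have $U^\top QU\succeq(U^\top Q^{-1}U)^{-1}$, and the AM–GM inequality gives

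$$
\det(U^\top Q^{-1}U)^{1/T}\le\frac{\operatorname{tr}(U^\top Q^{-1}U)}{T}\le1+\frac{\|A\|_F^2}{\lambda^2T}\le1+K^2 .
$$

A second use of AM–GM yields

$$
\frac{\operatorname{tr}(Q\Sigma)}T\ge\frac{\operatorname{tr}(U^\top QU\,\Omega)}T\ge\frac1{2K(1+K^2)}=:4q .
$$

Since $A\mathbf P=A$, we have $\mathbf PQ\mathbf P=Q-(I-\mathbf P)$, and $I-\mathbf P$ is a projection of rank two. Hence $c^\top\Gamma c\ge4q-2K^2/T\ge2q$ if $c_0$ is small.

(ii) The matrix $B=L^\top\mathbf PM\mathbf PL/T$ has operator norm at most $K^2/T$ and rank at most $2T$. Thus $\|B\|_F\le K^2\sqrt{2/T}$. Apply (A.1) on a net with $u=x+(k+2)\log9$.

(iii) For a unit vector $y$, the linear form $y^\top M^\top Fc$ has coefficient norm at most $K\|M\|_{op}/\sqrt T$. Apply (A.1) on a pair of nets with $u=x+(2k+3)\log9$. ∎

#### Theorems in the Main Text

We use the ridge identities

$$
Q=I-A^\top G^{-1}A,\qquad AQ=\lambda^2G^{-1}A,\qquad \min_\delta\{\|A^\top\delta+y\|^2+\lambda^2\|\delta\|^2\}=y^\top Qy. \tag{A.2}
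$$

**Proof of Theorem 1.** Apply Lemma A.1(ii) with $M=Q$ and $M=I$, and (iii) with $M=a$. Note that $\mathbb EF^\top F\preceq2K^2I$. After decreasing $c_0$, with probability at least $1-6e^{-x}$,

$$
F^\top QF\succeq qI,\qquad \|F\|_{op}\le C,\qquad \|F^\top a\|\le C\omega\|a\|. \tag{A.3}
$$

Put $\hat\delta=\hat w-w^*$, and let $\tilde c$ stack $\beta-\hat\beta$ and $\Theta^\top\hat w$. By (3.1), the fitted residual is $a+A^\top\hat\delta+F\tilde c$.

Call $(\delta,c)\in\mathbb R^n\times\mathbb R^{k+2}$ *admissible* if $d^\top\delta=0$ and the last $k$ coordinates of $c$ equal $\Theta^\top\delta$. In an admissible direction, the first-order conditions for $(\hat w,\hat\beta)$ and $w^*$ read

$$
\langle a+A^\top\hat\delta+F\tilde c,\ A^\top\delta+Fc\rangle+\lambda^2\hat w^\top\delta=0,\qquad
a^\top A^\top\delta+\lambda^2w^{*\top}\delta+\bar g^\top c=0 .
$$

Subtracting gives, for all admissible $(\delta,c)$,

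$$
\langle A^\top\hat\delta+F\tilde c,\ A^\top\delta+Fc\rangle+\lambda^2\hat\delta^\top\delta=(\bar g-F^\top a)^\top c. \tag{A.4}
$$

The pair $(\hat\delta,\hat c)$ with $\hat c=\tilde c-\bar g$ is admissible. Let $\Delta^2=\|A^\top\hat\delta+F\hat c\|^2+\lambda^2\|\hat\delta\|^2$. By (A.2) and (A.3), $\Delta^2\ge q\|\hat c\|^2$. Substituting the pair in (A.4) gives

$$
\Delta^2\le\|\bar g-F^\top a\|\,\|\hat c\|+\|F\bar g\|\,\Delta .
$$

Thus $\Delta\lesssim\|g\|+\omega\|a\|$. The theorem follows from $\|\tilde c\|\le\|g\|+\Delta/\sqrt q$ and $\|\hat\delta\|_G\le\Delta+\|F\hat c\|$. ∎

**Proof of Theorem 2.** Assumption 3 gives $\|a\|^2+\|g\|^2\le\mu^*\le K^2\epsilon^2$. Part (a) follows from Theorem 1 and the identity

$$
\hat\tau-\tau=(1,-\tau)(\hat\beta-\beta)/\hat\beta_2. \tag{A.5}
$$

*The rate in (b).* Take $v$ from Assumption 4 with $\psi=g$. The first-order condition for $w^*$ gives

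$$
\|g\|^2=-v^\top Gw^*\le K\kappa\|g\|\sqrt{\mu^*}.
$$

For any $\psi$ and its associated $v$, we have $\|\psi\|^2=v^\top\Theta\psi\le(K\kappa/\lambda)\|\psi\|\|\Theta\psi\|$. So all $k$ singular values of $\Theta$ are at least $\lambda/(K\kappa)$, and $\|\Theta\|_F\le K$ forces $k\le K^4\kappa^2T$. Since $\kappa^2T\ge1$, we have $\omega\lesssim\kappa$ for each fixed $x$. Theorem 1 now gives

$$
\|g\|+\|\tilde c\|+\|\hat\delta\|_G=O_p(\kappa\sqrt{\mu^*})=O_p(\epsilon\kappa). \tag{A.6}
$$

*The expansion.* Choose a deterministic $V$ with $V^\top GV=I$ whose columns span the range of $G^{-1}[d,\Theta]$. It has at most $k+1$ columns and $\|A^\top V\|_{op}\le1$. Lemma A.1(iii) gives $\|V^\top AF\|_{op}=O_p(\kappa)$.

Given a unit vector $c$, take $v$ from Assumption 4 with $\psi$ equal to the last $k$ coordinates of $c$. Set

$$
\delta_0=-G^{-1}AFc,\qquad \delta_1=v+VV^\top AFc .
$$

Since $V^\top G(\delta_0+VV^\top AFc)=0$, the vector in parentheses is orthogonal to $d$ and to the columns of $\Theta$. Hence $(\delta_0+\delta_1,c)$ is admissible. Moreover, $\sup_c\|\delta_1\|_G=O_p(\kappa)$.

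By (A.2), $A^\top\delta_0+Fc=QFc$ and $AQFc+\lambda^2\delta_0=0$. The left side of (A.4) therefore equals

$$
\tilde c^\top F^\top QFc+\langle A^\top\hat\delta+F\tilde c,\ A^\top\delta_1\rangle+\lambda^2\hat\delta^\top\delta_1 .
$$

By (A.6), the last two terms are $O_p(\epsilon\kappa^2)$ uniformly in $c$. Lemma A.1(ii) gives $\|F^\top QF-\Gamma\|_{op}=O_p(\kappa)$. It follows that, in Euclidean norm,

$$
\Gamma\tilde c=\bar g-F^\top a+O_p(\epsilon\kappa^2).
$$

Replacing $\hat\beta_2$ by $\eta$ in (A.5) costs $O_p(\epsilon^2\kappa^2)$, which proves (3.3). Lemma A.1(i) gives $\|\ell\|\lesssim1$, so $|\ell^\top\bar g|\lesssim\epsilon\kappa$ and $\|\gamma\|\le K\|\ell\|\|a\|/\sqrt T\lesssim\epsilon/\sqrt T$. Normality follows from Lyapunov's theorem. ∎

**Proof of Theorem 4.** By the triangle inequality and (A.6),

$$
\big|\sqrt{\hat\mu}-\sqrt{\mu^*}\big|\le\|\hat\delta\|_G+\|F\tilde c\|+\|g\|=O_p(\kappa\sqrt{\mu^*}).
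$$

Hence $\hat\mu/\mu^*\to1$ in probability. Then (A.5) and (A.6) give $|\hat\beta_2||\hat\tau-\tau|=O_p(\kappa\sqrt{\hat\mu})$, which proves coverage. The length bound follows from $\mu^*\le K^2\epsilon^2$. ∎

**Proof of Proposition 1.** AK1 and AK3 imply Assumption 1. The filters in AK2 have bounded absolute row and column sums, and hence bounded operator norms. Past shocks depend only on past innovations. The prediction covariance therefore dominates the covariance of the contribution of the current innovations, whose smallest eigenvalue is at least a constant times $1-|\rho_{ag}|$. This proves Assumption 2.

Weights that balance both baselines up to $T$ have squared $G$-norm $O(\lambda^2+\log n/n)$. The weights $w$ in AK4 thus verify Assumption 3.

Let $v_y,v_w$ be the weights in AK5, and replace each $v_j$ by $v_j-(d^\top v_j)w$. The new vectors are orthogonal to $d$ and have $G$-norm $O(\epsilon)$. The matrix $n^{-1/2}[\theta^{(y)},\theta^{(w)}]^\top[v_y,v_w]$ converges to a positive diagonal matrix. Since $\tau$ is bounded, $\Theta_0^\top[v_y,v_w]$ has a bounded inverse for large $n$. Linear combinations of $v_y$ and $v_w$ then verify Assumption 4. ∎

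### A.2 Part II

**Proof of Theorem 3.**

*Step 1: construction.* Let $d,u_y,u_w$ be orthonormal and orthogonal to $\mathbf 1$, and set $D=\sqrt n\,d$. Let $f_t^y=f_t^w=\mathbf 1/\sqrt n$ unless stated otherwise. For a fixed real $m$, put

$$
\phi=\arctan(m\kappa),\qquad \tau=\epsilon\tan\phi=m\epsilon\kappa .
$$

Let $Z_t,N_t$ be independent standard normal variables, and let $s=(s_t)_{t\ge1}$ be a fixed sequence. Define

$$
V_t=N_t\cos\phi+s_t\sin\phi,\qquad E_t=s_t\cos\phi-N_t\sin\phi,
$$

$$
\frac{Y_{\cdot t}}{\sqrt n}=(Z_t+V_t)u_y+\epsilon E_td+f_t^y,\qquad
\frac{W_{\cdot t}}{\sqrt n}=(Z_t+V_t)u_w+Z_td+f_t^w .
$$

With $H_t=Z_t+N_t\cos\phi$, these equations become

$$
\begin{aligned}
Y_{\cdot t}/\sqrt n&=\tau dZ_t+(u_y-\tau d)H_t+\big[(u_y\sin\phi+\epsilon d\cos\phi)s_t+f_t^y\big],\\
W_{\cdot t}/\sqrt n&=dZ_t+u_wH_t+\big[u_ws_t\sin\phi+f_t^w\big].
\end{aligned} \tag{A.7}
$$

This is the reduced form of (1.1) with effect $\tau$, $\eta=1$, and deterministic baselines given by the brackets. Call the law of the data $\mathbb P_{m,s}$.

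Now draw $s$ once, with i.i.d. standard normal entries. By rotation invariance, $(Z_t,V_t,E_t)$ are then i.i.d. standard normal vectors for every $m$. So the mixture $\bar{\mathbb P}=\mathbb E_s\mathbb P_{m,s}$ **does not depend on $m$**. Almost every $s$ satisfies

$$
\sup_{l\ge1}\frac1l\sum_{t\le l}s_t^2<\infty,\qquad \max_{t\le T}|s_t|=O(\sqrt{\log T}). \tag{A.8}
$$

*Step 2: Assumptions 1–4.* Fix $m$ and an $s$ satisfying (A.8). Assumption 1 follows from (A.7). Assumption 2 holds because the shocks are i.i.d. and $\cos\phi\ge(1+m^2)^{-1/2}$. Here $\Theta=[u_y-\tau d,\ u_w]$. The choice $w=d$ verifies Assumption 3. The choice $v=\psi_1u_y+\psi_2u_w$ verifies Assumption 4, since $|\sin\phi|\le|m|\kappa$. Both choices work on every initial block of periods.

*Step 3: AK1–AK5.* Take $\epsilon=\kappa=\rho$. AK1 is immediate. AK2 holds with filters proportional to $I$ and $\rho_{ag}=(1+\cos^2\phi)^{-1/2}$. The structural loadings are

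$$
\theta^{(y)}=\sqrt n(u_y-\tau d-\tau u_w),\qquad \theta^{(w)}=\sqrt n\,u_w .
$$

Since $T\lesssim n$, (A.8) gives $\rho\max_{t\le T}|s_t|\to0$. The mean squares of the baselines therefore tend to one uniformly in $t$, and AK3 holds. The residual variances by which AK normalize are at least $\operatorname{Var}(H_t\mid Z_t)=\cos^2\phi$.

The three vectors

$$
d+\tau u_y,\qquad \sqrt{1+2\tau^2}\,u_y,\qquad u_w+\tau u_y
$$

meet the normalizations in AK4 and AK5 and are exactly orthogonal to the loadings they must balance. For each of them, the inner product with bracket $j$ of (A.7) has the form $\gamma_js_t$, with $|\gamma_j|\lesssim\rho$. There are two cases.

If $\log n/n\ge1/T$, then $\rho^2\le2\log n/n$. By (A.8), the three vectors balance both baselines at every horizon.

If $\log n/n<1/T$, then $n\ge2T+4$ for large $n$. In this case choose the $2T$ vectors $f_t^j$ orthonormal and orthogonal to $\mathbf 1,d,u_y,u_w$. This choice does not depend on $m$ or $s$ and affects none of the preceding checks. Subtract $\sum_{j,t}\gamma_js_tf_t^j$ from each of the three vectors. Their inner products with $\mathbf 1$, $d$ and the loadings are unchanged, and both baselines are now balanced exactly at every date. The squared norms increase by $O(\rho^2T)=O(1)$.

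Thus, for either class, $\mathbb P_{m,s}$ defines a sequence in $\mathcal C$ with $\tau=mr$, for every $m$ and almost every $s$.

*Step 4: conclusions.* For (a), the events $\{|\tilde\tau-mr|\ge Mr\}$ with $m=\pm M$ cover the sample space. For one of the two signs, the $\bar{\mathbb P}$-probability has upper limit at least $1/2$. The reverse Fatou lemma gives

$$
\mathbb E_s\limsup\mathbb P_{m,s}(|\tilde\tau-\tau|\ge Mr)\ge1/2 ,
$$

so the claim holds for a set of $s$ of positive probability.

For (b), Fatou's lemma shows that under $\bar{\mathbb P}$ the interval contains each of $\pm Mr$ with lower limiting probability at least $1-\alpha$. Its length is therefore at least $2Mr$ with lower limiting probability at least $1-2\alpha$. View $\bar{\mathbb P}$ as the mixture with $m=0$. The reverse Fatou lemma, followed by dominated convergence as $M\to\infty$, gives

$$
\mathbb E_s\lim_{M\to\infty}\limsup\mathbb P_{0,s}(\text{length}\ge2Mr)\ge1-2\alpha>0 .
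$$

So the length is not $O_p(r)$ for a set of $s$ of positive probability.

For (c), suppose such an estimator exists. Along $\mathbb P_{1,s}$ we have $\tau=r$, and we may take $0\le\sigma_n\le C_sr$. With $\Phi$ the standard normal distribution function,

$$
\liminf\mathbb P_{1,s}(\tilde\tau>0)\ge\Phi\big(1/(2C_s)\big)>1/2 .
$$

Fatou's lemma gives $\liminf\bar{\mathbb P}(\tilde\tau>0)>1/2$. The same argument with $m=-1$ gives $\liminf\bar{\mathbb P}(\tilde\tau<0)>1/2$, a contradiction.

*Step 5: the class AK1–AK4.* Use the same equations with $\phi=\pm\pi/4$ and $\epsilon=M\rho$, so that $\tau=\pm M\rho$. Let $N_t$ and $s_t$ be independent random signs. For either sign of $\phi$, the pair $(V_t,E_t)$ is uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$, so the two mixtures coincide. AK1–AK3 hold as before, with mean squares of the baselines tending to $3/2$. The vector $d+\tau u_y$ still has $|\gamma_j|\lesssim\rho$, so Step 3 verifies AK4. The argument for (a) applies unchanged. ∎

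### A.3 Part III

**Proof of Corollary 1.** Assumptions 1 and 2 pass to both blocks with a larger $K$. Indeed, centering within a block reduces sums of squares, and dropping past observations increases prediction variances. On the first block, (A.6) gives

$$
\|\Theta^\top\hat w_0\|=o_p(T^{-1/2}),\qquad \|\hat w_0-w_0^*\|=O_p(\kappa)=o_p(1).
$$

Also $\|w_0^*\|\le K$, because $\epsilon=\lambda$.

Let $\hat\beta_{sp}$ and $\hat\sigma_z^2$ be the OLS slopes and the sample variance of $Z$ on the second block. By (3.1),

$$
\hat\sigma_z^2(\hat\beta_{sp}-\beta)=z_1^\top A_1^\top w_0^*+z_1^\top A_1^\top(\hat w_0-w_0^*)+z_1^\top h_1\Theta^\top\hat w_0 .
$$

We have $\mathbb E\|A_1z_1\|_F^2\lesssim\|A_1\|_F^2/T$. Lemma A.1 gives $\|F_1\|_{op}=O_p(1)$, $\sigma_z^2\ge2q$ and $\hat\sigma_z^2-\sigma_z^2=o_p(1)$. So the first term has variance $O(1/T)$ and the other two are $o_p(T^{-1/2})$. The analog of (A.5) gives the expansion.

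For the converse, the designs in Steps 1 and 2 of Part II satisfy the hypotheses on the first block. Their shocks are Gaussian, so every centered linear form in $\nu$ is normal. If $T^{-1/2}\lesssim\epsilon\kappa$, an expansion of the stated kind contradicts the proof of Theorem 3(c). ∎

**Proof of Proposition 2.** By (3.1), $\mathcal L(w,\beta)$ does not involve $Z$. Its minimizer $\tilde w$ and the residual $e=e(\beta)$ are therefore functions of $H$. Take $v$ from Assumption 4 with $\psi=h^\top e$. The first-order condition in direction $v$ gives

$$
\|h^\top e\|^2=-e^\top A^\top v-\lambda^2\tilde w^\top v\le K\kappa\|h^\top e\|\sqrt{\mu(\beta)} .
$$

Write $z=h(I_2\otimes\varrho)+z^\circ$. The first part contributes at most $\bar\kappa\sqrt{\mu(\beta)}$ to $\|z^\top e\|$. Given $H$, the vector $z^{\circ\top}e$ is centered bivariate normal with covariance at most $\bar\sigma^2\mu(\beta)I/T$, since $\operatorname{Var}(Z^\circ)\preceq\operatorname{Var}(Z)$. Coverage follows from $\mathbb P(\chi^2_2>2\log(1/\alpha))=\alpha$.

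For the diameter, put $y=b-\hat\beta$. The function $\mu$ is quadratic with gradient $-2z^\top e(b)$. Thus $\mu(b)=\hat\mu+y^\top Jy$ and $z^\top e(b)=-Jy$, where on the event (A.3)

$$
y^\top Jy=\min_{d^\top\delta=0}\big\{\|A^\top\delta+h\Theta^\top\delta-zy\|^2+\lambda^2\|\delta\|^2\big\}\ge q\|y\|^2 .
$$

Every accepted $b$ therefore satisfies $q\,y^\top Jy\le\|Jy\|^2\lesssim\kappa^2(\hat\mu+y^\top Jy)$. Since $\kappa\to0$, we obtain $\|y\|=O_p(\kappa\sqrt{\hat\mu})=O_p(\epsilon\kappa)$ uniformly over accepted $b$. The claim for the ratios follows because $\hat\beta-\beta=o_p(1)$, $|\eta|\ge1/K$ and $|\tau|\le K$. ∎
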